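\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PIB}{P_{\mathrm{IB}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Implicit-Bias Priors on Quotient Parameter Spaces:\\ Sharp PAC--Bayes Regret against the Gaussian Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quotient of a parameter space by its symmetries carries two natural PAC--Bayes priors. The pushforward of the Gaussian weight prior never worsens a certificate, but its density is an integral over a symmetry orbit. The implicit-bias prior of Aladrah and Anselmi is explicit, but its benefit has to be checked for each posterior. We ask how much the second prior can lose or gain against the first, when its slice and reference measure are derived from the same Gaussian.

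For every ReLU architecture with $m$ hidden neurons and every posterior, it loses at most $\frac m2\log(18m)$ nats of KL divergence, whatever the number of weights. The constant $\frac12$ is optimal. Its gain is an explicit log-determinant, up to a logarithmic error per neuron. If the slice has no singular limit point, the two divergences always agree within $9/4$ nats per neuron. Otherwise the gain is unbounded. For Query-Key attention with its full change-of-basis symmetry, the worst-case loss is $O(h^2/(d-h))$ for embedding dimension $d$ and head dimension $h<d$. It is below one nat at the dimensions used by Aladrah and Anselmi.
\end{abstract}

\section{Introduction}

A PAC--Bayes certificate charges a posterior for its Kullback--Leibler divergence from a prior. In a model with parameter symmetries, part of this charge concerns directions along which the predictor is constant. Aladrah and Anselmi~\cite{AA} remove that part by working on the quotient of the parameter space, and two priors arise in their analysis. The first is the pushforward $P^u$ of a prior on the weights. It is safe, because pushing forward cannot increase a divergence. The second is the implicit-bias prior $\PIB$. It is obtained by choosing a symmetry-breaking slice $\{\chi=0\}$ and tilting a reference prior by $\det G_\chi^{-1/2}$, where $G_\chi$ is the Gram matrix of the gradients of $\chi$. In~\cite{AA}, this prior is compared with its own reference, and the outcome depends on the posterior.

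We compare $\PIB$ with $P^u$ instead. By adopting the implicit-bias prior, how much of the benefit of quotienting can one lose? And when does this prior offer something that the ordinary Gaussian prior did not already contain?

The scalar model $w=ac$ suggests an answer. For independent standard Gaussian $a$ and $c$, the density of $w$ is $K_0(|w|)/\pi$, where $K_0$ is a modified Bessel function. The geometric factor of~\cite{AA} is $|w|^{-1/2}$, and the largest value of the Gaussian weight on the orbit of $w$ is $e^{-|w|}$. The classical inequality $K_0(x)\le\sqrt{\pi/(2x)}\,e^{-x}$ then reads
\[
P^u\le\sqrt2\,\PIB,\qquad \PIB(dw)=\frac{|w|^{-1/2}e^{-|w|}}{2\sqrt\pi}\,dw .
\]
So no posterior loses more than $\frac12\log2$, while posteriors concentrated near $w=0$ gain without bound. In a network, the orbit integral does not factorize over neurons, and small weights can make its integrand arbitrarily far from Gaussian.

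Our first contribution is a domination inequality of this kind for every architecture with neuron-wise rescaling symmetry. The worst-case loss is $(\frac12+o(1))\log m$ nats per neuron. The proof rests on an integrality property: on the slice, the net flow of squared weights across any cut of the network is an integer.

Our second contribution determines the gain. It is governed by the small eigenvalues of $G_\chi$, and it is unbounded exactly when $0$ is a critical value of $\chi$. In a fully connected network with biases and nonincreasing widths, for example, the two priors are interchangeable up to a constant number of nats per neuron. We then treat the nonabelian symmetry of attention. All statements hold for arbitrary posteriors and assume nothing about training.

\subsection{Related Work}

The implicit-bias prior comes from~\cite{AA}, which builds on the geometric analysis in~\cite{Aetal}. Rouchouse et al.~\cite{RGGG} earlier proved PAC--Bayes bounds on rescaling-invariant representations of ReLU networks. They point out that the resulting divergence lacks a closed form, and bound it by optimizing over deterministic rescalings. Balancedness under Gaussian priors is studied in~\cite{Kob}.

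The closest work is that of Portilheiro et al.~\cite{PLSO}, who analyze the Gaussian orbit integral as the prior precision tends to zero or infinity. For a product of two square matrices, their low-temperature expansion contains the determinant used below, and they relate it to the volume of the balanced manifold. The reading of this determinant as a Laplace factor is therefore not ours. It is also an instance of Barndorff-Nielsen's formula~\cite{BN}. Laplace approximations of related integrals appear in~\cite{BW} for matrix Bessel functions and in~\cite{ABO} for directed graphs. Nonasymptotic results such as~\cite{Spo} require the exponent to be nearly quadratic around its minimum. A guarantee for all posteriors needs an inequality on every orbit, including those where that requirement fails. To our knowledge, no such inequality was known for general networks.

Our estimates are similar in form to the volume formula of Barvinok and Rudelson~\cite{BR}, which is accurate to a constant factor per constraint. The proofs borrow an intersection-counting idea from Kane~\cite{Kane}, fractional tree packing from Nash-Williams and Tutte (see~\cite{NW}), and an entropy bound of the kind used in~\cite{AOV}.

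\section{Two priors on the quotient parameter space}

An \emph{architecture} is a finite, weakly connected directed multigraph on the vertices $\{0,1,\dots,m\}$, $m\ge1$. Each of its $p$ edges carries a weight $b_e$. For an edge $e:i\to j$, let $a_e=\mathbf e_j-\mathbf e_i\in\R^m$, where $\mathbf e_0=0$. The group $\R^m$ acts on $\mathcal B^\circ=(\R^\times)^p$ by
\[
(t\cdot b)_e=e^{y_e/2}b_e,\qquad y_e=\langle a_e,t\rangle=t_j-t_i,\qquad t_0=0 .
\]
For a ReLU network, the vertices $1,\dots,m$ are the hidden neurons, and the inputs, outputs and bias source are merged into vertex $0$. The action then preserves the predictor. Convolutional channels and Hadamard products of any depth fit the same description. We write $\nu=\sum_ea_e\in\mathbb Z^m$, so that $\nu_i$ is the fan-in of neuron $i$ minus its fan-out.

Let $\phi:\mathcal B^\circ\to U$ be the quotient map, $P^b=\mathcal N(0,I_p)$, and $P^u=\phi_\#P^b$. Any centered diagonal Gaussian reduces to this case by a change of units. For a loss in $[0,1]$ and a fixed prior $\Pi$ on $U$, McAllester's inequality~\cite{McA}, in the form used in~\cite{AA}, bounds the population Gibbs risk of $Q$ by its empirical Gibbs risk plus
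\[
\sqrt{\bigl(\KL(Q\Vert\Pi)+\log(n/\delta)+2\bigr)/(2n-1)},
\]
with probability at least $1-\delta$ over $n$ samples. Comparing certificates thus amounts to comparing divergences.

The construction in~\cite{AA} leaves the slice and the reference prior free. We derive both from $P^b$. Define
\begin{equation}\label{eq:chi}
\chi(b)=\frac12\sum_e(b_e^2-1)\,a_e,\qquad
G_\chi(b)=\bigl(\langle\nabla\chi_i,\nabla\chi_j\rangle\bigr)_{ij}=\sum_eb_e^2\,a_ea_e^{\mathsf T},
\end{equation}
and $S_\chi=\{b\in\mathcal B^\circ:\chi(b)=0\}$. This is the usual balance condition, centered at its mean under $P^b$. For the models of~\cite{AA}, $\nu=0$ and the centering disappears. The map $t\mapsto\chi(t\cdot b)$ is the gradient of the strictly convex, coercive function $\frac12\sum_e(b_e^2e^{y_e}-y_e)$. Hence each orbit meets $S_\chi$ exactly once, and we identify $U$ with $S_\chi$.

For $b\in S_\chi$, put $x_e=b_e^2/2$, so that $\sum_ex_ea_e=\nu/2$. With $\psi(y)=e^y-1-y$, set
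\[
L=\tfrac12G_\chi(b),\qquad H(t)=\sum_ex_e\psi(y_e),\qquad
M(db)=2^{-m/2}(2\pi)^{-(p-m)/2}e^{-|b|^2/2}\,dS(b),
\]
where $dS$ is surface measure on $S_\chi$. As we verify in the appendix, in the coordinates $(b,t)\mapsto t\cdot b$ the Gaussian $P^b$ is
\begin{equation}\label{eq:joint}
(2\pi)^{-m/2}\sqrt{\det L}\;e^{-H(t)}\,M(db)\,dt .
\end{equation}
Integrating over $t$ gives $P^u$. Maximizing over $t$ gives our reference prior $P_0\propto\sqrt{\det L}\,M$. Tilting $P_0$ by $\det G_\chi^{-1/2}$, as prescribed in~\cite{AA}, gives
\[
\PIB=M/Z,\qquad Z=M(U).
\]
Throughout, a \emph{posterior} is any probability measure $Q$ on $U$ with $\KL(Q\Vert P^u)<\infty$. We study the excess divergence and its worst case, the \emph{regret}:
\[
\Delta(Q)=\KL(Q\Vert\PIB)-\KL(Q\Vert P^u),\qquad \Reg=\sup_Q\Delta(Q).
\]

\begin{proposition}\label{prop}
The priors $P_0$ and $\PIB$ are normalizable, and $Z\le2^{m/2}$. Moreover, $dP^u/d\PIB=Z\rho$, where
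\[
\rho(b)=(2\pi)^{-m/2}\sqrt{\det L}\int_{\R^m}e^{-H(t)}\,dt .
\]
Consequently $\Delta(Q)=\E_Q\log(Z\rho)$, $\Reg=\log(Z\sup\rho)$, and $\inf_Q\Delta(Q)=\log(Z\inf\rho)$.
\end{proposition}

Since $L$ is the Hessian of $H$ at its minimum, $\rho$ is the ratio of the orbit integral to its Laplace approximation. The task is to control this ratio on all of $U$.

\section{Regret and gain of implicit-bias priors}

The first main result says that the Laplace approximation never underestimates the orbit integral by much.

\begin{theorem}[Sharp regret]\label{thm:regret}
\leavevmode
\begin{enumerate}
\item[(i)] For every architecture, $\rho\le(9m)^{m/2}$. Hence $P^u\le(18m)^{m/2}\PIB$ and $\Reg\le\frac m2\log(18m)$.
\item[(ii)] If $\nu=0$ and every simple directed cycle has at most $D$ edges, then $\Reg\le\frac m2\log(2D-2)$.
\item[(iii)] For every integer $1\le\ell\le m/2$, there is a feedforward ReLU network with skip connections, with $m$ hidden neurons, $\nu=0$ and $D=\ell+2$, for which $\Reg\ge\frac{m-\ell}2\log\ell-4m$.
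\end{enumerate}
\end{theorem}

Taking $\ell=\lfloor m/\log m\rfloor$ shows that the largest regret among architectures with $m$ hidden neurons is $(\frac12+o(1))\,m\log m$. In a feedforward network, $D$ can be taken to be the depth. For $\nu=0$ and $m\ge D\log D$, the worst case is therefore $\frac12\log D+O(1)$ nats per neuron.

The bound can be used without computing $Z$ or $\rho$. Let $Q=\phi_\#Q^b$, and let $\Delta_\phi=\KL(Q^b\Vert P^b)-\KL(Q\Vert P^u)\ge0$ be the saving from quotienting identified in~\cite{AA}. If $\KL(Q^b\Vert P^b)<\infty$, then
\[
\KL(Q\Vert\PIB)\;\le\;\E_Q\log\frac{dQ}{dM}+\frac m2\log2\;\le\;\KL(Q^b\Vert P^b)-\Delta_\phi+\frac m2\log(18m).
\]
The middle expression is thus a valid complexity term, and it retains that saving up to $\frac m2\log(18m)$.

The second main result concerns the opposite direction. Define
\[
\Lambda(b)=\tfrac12\log\det\bigl(I+L^{-1}\bigr)=\tfrac12\log\det\bigl(I+2G_\chi(b)^{-1}\bigr)\ge0 .
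\]

\begin{theorem}[Gain and dichotomy]\label{thm:gain}
For every architecture and every posterior, $\E_Q\Lambda<\infty$ and
\begin{equation}\label{eq:gain}
\bigl|\Delta(Q)+\E_Q\Lambda\bigr|\le m\log\bigl(14m(1+\E_Q\Lambda)\bigr).
\end{equation}
Regard $\chi$ as a map on all of $\R^p$. If $0$ is a regular value, then $|\Delta(Q)|\le\frac94m$ for every posterior. If $0$ is a critical value, then $\inf_Q\Delta(Q)=-\infty$.
\end{theorem}

Large eigenvalues of $G_\chi$ contribute almost nothing to $\Lambda$. The preference they express is already present in the Gaussian prior.

Both alternatives occur in standard networks. The matrix $G_\chi(b)$ is singular exactly when $b$ vanishes on all edges between some nonempty set $A$ of hidden neurons and its complement. If also $\chi(b)=0$, then $\sum_{i\in A}\nu_i=0$. A fully connected network with biases and nonincreasing widths has all $\nu_i\ge1$, so it is regular. Suppose instead that a fully connected network has two neurons in the same hidden layer with $\nu_i=0$. Set $b_e^2=0$ on the edges of the first, $b_e^2=2$ on the edges of the second, and $b_e^2=1$ elsewhere. This is a critical point with $\chi=0$, so the gain is unbounded.

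\subsection{Case study: Hadamard parametrization}

For $w=a\odot c\in\R^d$ we have $m=d$, $\nu=0$ and $D=2$. The additional quotient by sign flips does not affect density ratios. The reference prior is proportional to $e^{-\|w\|_1}dw$, and
\[
\PIB(dw)\propto\prod_i|w_i|^{-1/2}e^{-|w_i|}\,dw,\qquad
\rho=\prod_i\sqrt{2|w_i|/\pi}\;e^{|w_i|}K_0(|w_i|),\qquad Z=2^{d/2}.
\]
Since $\rho\to1$ as all $|w_i|\to\infty$, we have $\Reg=\frac d2\log2$. Both the bound on $Z$ and Theorem~\ref{thm:regret}(ii) are attained. The choice of reference matters here. With the Gaussian reference on $w$ used in the experiments of~\cite{AA}, the tilted prior has lighter tails than $P^u$, and its regret is infinite.

\subsection{Case study: Query-Key attention}

Let $W_Q,W_K\in\R^{d\times h}$ have rank $h\le d$. The column rescalings considered in~\cite{AA} fall under Theorem~\ref{thm:regret}(ii), which gives $\Reg\le\frac h2\log2$. The full symmetry is larger: $g\in\mathrm{GL}_h(\R)$ acts by $(W_Qg,W_Kg^{-\mathsf T})$, and the quotient map is $\phi=W_QW_K^{\mathsf T}$. Take
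\[
\chi=\tfrac12\bigl(W_Q^{\mathsf T}W_Q-W_K^{\mathsf T}W_K\bigr),
\]
with values in the symmetric matrices, a space of dimension $k=h(h+1)/2$ equipped with the Frobenius norm. On the slice, let $\Sigma=W_Q^{\mathsf T}W_Q$. Its eigenvalues $\sigma_i$ are the nonzero singular values of $W_QW_K^{\mathsf T}$, and $\det G_\chi=\prod_{i\le j}(\sigma_i+\sigma_j)$. Define $M$, $Z$ and $\PIB$ as before, with $k$ in place of $m$, and push them forward by $\phi$.

\begin{theorem}[Full Query-Key symmetry]\label{thm:qk}
We have $dP^u/d\PIB=Z\rho$, where
\[
\exp\Bigl(-\frac{3h+1}{32}\tr\Sigma^{-1}\Bigr)\le\rho\le1 .
\]
Moreover, $\inf_Q\Delta(Q)=-\infty$ and $\Reg=\log Z\le\frac k2\log2$. If $d>h$, then
\[
\Reg\le\frac{h(3h+1)}{16(2d-2h-1)} .
\]
\end{theorem}

For $d=16$ and $h=8$, as in~\cite{AA}, no posterior loses more than $5/6$ of a nat. Since $P^u\le Z\PIB$, the total variation distance between the two priors is at most $1-1/Z$, which tends to zero when $h^2/d\to0$.

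\subsection{Limits of the comparison}

Finite regret is not automatic. Conditioning $P^u$ on an event $B$ shows that $\Reg\ge\log(P^u(B)/\PIB(B))$. This yields two counterexamples.

First, the centering in~\eqref{eq:chi} cannot be dropped. Consider one neuron with incoming weights $a\in\R^r$ and outgoing weights $c\in\R^{s}$, where $r\ge s+2$. The event $\{|a||c|\le\varepsilon\}$ has Gaussian mass $\Omega(\varepsilon^{s})$. The uncentered slice $|a|=|c|$ is a cone of dimension $r+s-1$, so its prior gives this event mass $O(\varepsilon^{(r+s-1)/2})=o(\varepsilon^s)$.

Second, the result fails for some linear symmetry groups. Let $\mathrm{SL}_3(\R)$ act on invertible $3\times3$ matrices by left multiplication. The balanced matrices are the multiples of orthogonal matrices, a cone of dimension $4$. The event $\{|\det b|\le\varepsilon\}$ has Gaussian mass $\Omega(\varepsilon)$ and implicit-bias mass $O(\varepsilon^{4/3})$.

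\section{Conclusion}

Once its slice and reference measure are matched to the Gaussian weight prior, the implicit-bias prior has a guarantee that holds for every posterior. Its worst-case cost is about $\frac12\log m$ nats per hidden neuron. It can gain more than a constant per neuron only in architectures whose slice degenerates.

We have not determined which nonabelian symmetries have finite regret. Query-Key attention does, and the $\mathrm{SL}_3$ example does not. Linear networks on general directed graphs, with a full change of basis at each hidden vertex, are the natural next case.

\begin{thebibliography}{99}
\bibitem{AA} N.~Aladrah and F.~Anselmi. PAC--Bayes bounds on quotient parameter spaces: geometry-induced implicit-bias priors. arXiv:2607.18422, 2026.
\bibitem{Aetal} N.~Aladrah, E.~Ballarin, M.~Biagetti, A.~Ansuini, A.~d'Onofrio and F.~Anselmi. Understanding and inverse design of implicit bias in stochastic learning: a geometric perspective. arXiv:2601.06597, 2026.
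\bibitem{RGGG} D.~Rouchouse, A.~Gonon, R.~Gribonval and B.~Guedj. Non-vacuous generalization bounds: can rescaling invariances help? arXiv:2509.26149, 2025.
\bibitem{Kob} J.~Kobialka, E.~Sommer, C.~Kolb, J.~Kwon, D.~Dold and D.~R\"ugamer. On the interplay of priors and overparametrization in Bayesian neural network posteriors. arXiv:2603.22030, 2026.
\bibitem{PLSO} V.~Portilheiro, S.~Liebana, A.~Saxe and P.~Orbanz. Renormalized entropy from symmetries: simplicity bias and neural heat death. arXiv:2611.27889, 2026.
\bibitem{BN} O.~Barndorff-Nielsen. On a formula for the distribution of the maximum likelihood estimator. \emph{Biometrika} 70, 1983.
\bibitem{BW} R.~Butler and A.~Wood. Laplace approximation for Bessel functions of matrix argument. \emph{J. Comput. Appl. Math.} 155, 2003.
\bibitem{ABO} J.~Arista, E.~Bisi and N.~O'Connell. Matrix Whittaker processes. arXiv:2203.14868, 2022.
\bibitem{Spo} V.~Spokoiny. Dimension free non-asymptotic bounds on the accuracy of high dimensional Laplace approximation. arXiv:2204.11038, 2022.
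\bibitem{BR} A.~Barvinok and M.~Rudelson. A quick estimate for the volume of a polyhedron. arXiv:2112.06322, 2021.
\bibitem{Kane} D.~Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Comput. Complexity} 20, 2011.
\bibitem{NW} C.~St.~J.~A.~Nash-Williams. Edge-disjoint spanning trees of finite graphs. \emph{J. London Math. Soc.} 36, 1961.
\bibitem{AOV} N.~Anari, S.~Oveis Gharan and C.~Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. \emph{FOCS}, 2018.
\bibitem{McA} D.~McAllester. PAC-Bayesian stochastic model selection. \emph{Machine Learning} 51, 2003.
\bibitem{Ste} M.~Stecconi. Kac--Rice formula for transverse intersections. \emph{Anal. Math. Phys.} 12, 2022.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Proofs}

We write $q(t)=t^{\mathsf T}Lt=\sum_ex_ey_e^2$. Two elementary properties of $\psi$ are used repeatedly. First, $\psi(y)\ge y^2/2$ for $y\ge0$, and $\psi(y)\ge y^2/(2+|y|)$ for all $y$. For $y=-z<0$, the latter is the inequality $e^{-z}\ge(2-z)/(2+z)$. Second, both $z\mapsto\psi(z)$ and $z\mapsto\psi(-z)$ are superadditive on $[0,\infty)$, because they are convex and vanish at $0$.

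\subsection{Proposition~\ref{prop}}

\begin{lemma}\label{lem:mass}
Let $S\subset\R^p$ be a relatively open subset of the common zero set of $k$ polynomials of degree at most two, whose gradients are independent on $S$. Then $(2\pi)^{-(p-k)/2}\int_Se^{-|b|^2/2}\,dS\le2^k$.
\end{lemma}

\begin{proof}
Let $g_0,\dots,g_k$ be independent standard Gaussian vectors in $\R^p$, and set $F(\theta)=\sum_i\theta_ig_i$ for $\theta\in\mathbb S^k$. At each $\theta$, the vector $F(\theta)$ and its $k$ derivatives in an orthonormal tangent frame are independent standard Gaussians. By the Kac--Rice formula~\cite{Ste}, the expected number of transverse intersections of $F$ with $S$ is
\[
c_k\int_S(2\pi)^{-p/2}e^{-|b|^2/2}\,dS,\qquad c_k=\operatorname{vol}(\mathbb S^k)\,\E|\det N_k|,
\]
where $N_k$ is a standard Gaussian $k\times k$ matrix. A linear subspace of codimension $k$ is met exactly twice, so $c_k=2(2\pi)^{k/2}$. Each transverse intersection with $S$ is a nondegenerate solution of $k+1$ equations of degree at most two in $k+1$ unknowns, including $|\theta|^2=1$. By B\'ezout's theorem there are at most $2^{k+1}$ such solutions.
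\end{proof}

The lemma gives $Z\le2^{m/2}$. Applied to $S_\chi/\sqrt2$, it gives $\int e^{-|b|^2/4}dS<\infty$. Since $\det L$ is a polynomial in $b$, the prior $P_0$ is normalizable too.

At $t=0$, the derivative of $t\cdot b$ in $t_i$ is $\frac12\nabla\chi_i(b)$, which is normal to $S_\chi$. The linear map $b\mapsto t\cdot b$ has determinant $e^{\langle\nu,t\rangle/2}$. Hence $(b,t)\mapsto t\cdot b$ has Jacobian $2^{-m/2}\sqrt{\det L}\,e^{\langle\nu,t\rangle/2}$. On the slice, $\frac12\langle\nu,t\rangle=\sum_ex_ey_e$, so
\[
\tfrac12|t\cdot b|^2-\tfrac12\langle\nu,t\rangle=\tfrac12|b|^2+H(t).
\]
This proves~\eqref{eq:joint}. Therefore $P^u=\rho M=Z\rho\,\PIB$, and $\Delta(Q)=\E_Q\log(Z\rho)$. The function $\rho$ is continuous by dominated convergence, and $P^u$ has full support. Conditioning $P^u$ on small open sets gives the formulas for the supremum and infimum. \qed

\subsection{Theorem~\ref{thm:regret}}

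The following lemma is where integrality enters.

\begin{lemma}\label{lem:cut}
For all $b\in S_\chi$ and $t\in\R^m$,
\[
q(t)\le H(t)\bigl(3m+2H(t)\bigr),\qquad \|t\|_\infty\le m(1+2\Lambda)+2H(t).
\]
\end{lemma}

\begin{proof}
Consecutive distinct values among $t_0,\dots,t_m$ bound at most $m$ intervals, which we call gaps. For a gap $g$ of length $\delta_g$, let $x_g^+$ and $x_g^-$ be the total $x$-weights of the edges crossing it upward and downward. Put
\[
w_g=x_g^++x_g^-,\qquad H_g=x_g^+\psi(\delta_g)+x_g^-\psi(-\delta_g).
\]
Each $|y_e|$ is the total length of the gaps crossed by $e$. By superadditivity, $\sum_gH_g\le H$.

Define the nonzero vector $v\in\mathbb Z^m$ by $v_i=\mathbf 1\{t_i\text{ is above }g\}-\mathbf 1\{t_0\text{ is above }g\}$. Then
\[
x_g^+-x_g^-=\sum_ex_e\langle a_e,v\rangle=\tfrac12\langle\nu,v\rangle\in\tfrac12\mathbb Z,
\qquad w_g=v^{\mathsf T}Lv\ge\lambda_{\min}(L)\ge e^{-2\Lambda}.
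\]

Suppose that $x_g^+\ge x_g^-$. Since $\psi(\delta_g)\ge\psi(-\delta_g)$, we have $H_g\ge w_g(\cosh\delta_g-1)$. Hence $w_g\delta_g^2\le2H_g$ and $e^{\delta_g}\le2(1+e^{2\Lambda}H_g)\le2e^{2\Lambda+H_g}$.

Suppose instead that $x_g^+<x_g^-$. Integrality forces $x_g^-\ge\frac12$, so $H_g\ge\frac12(\delta_g-1)$, that is, $\delta_g\le1+2H_g$. We also have $w_g\delta_g^2\le(2+\delta_g)H_g$.

In both cases, with $\omega_g=3+2H_g$,
\[
w_g\delta_g^2\le\omega_gH_g,\qquad \delta_g\le1+2\Lambda+2H_g .
\]
Summing the second inequality over the gaps bounds $\|t\|_\infty$. By Cauchy--Schwarz,
\[
y_e^2\le\Bigl(\sum_g\omega_g\Bigr)\sum_{g\text{ crossed by }e}\frac{\delta_g^2}{\omega_g}.
\]
Multiplying by $x_e$ and summing gives $q\le(3m+2H)\sum_gw_g\delta_g^2/\omega_g\le(3m+2H)H$.
\end{proof}

\paragraph{Part (i).}
For $c>0$ and a standard Gaussian variable $\xi$,
\begin{equation}\label{eq:radial}
(2\pi)^{-m/2}\int_{\R^m}e^{-|z|/c}\,dz=\frac{c^m\,m!}{2^{m/2}\,\Gamma(m/2+1)}=c^m\,\E|\xi|^m\le c^m\sqrt{(2m-1)!!}\le(c^2m)^{m/2}.
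\end{equation}
Lemma~\ref{lem:cut} gives $q\le2(H+\frac34m)^2$, so $H\ge\sqrt{q/2}-\frac34m$. Substituting $z=L^{1/2}t$ and using~\eqref{eq:radial}, we obtain $\rho\le(2e^{3/2}m)^{m/2}\le(9m)^{m/2}$. The remaining claims follow from Proposition~\ref{prop}.

\paragraph{Part (ii).}
When $\nu=0$, the vector $x$ is a circulation. It is therefore a nonnegative combination of indicators of simple directed cycles. We claim that on each such cycle
\[
\sum y_e^2\le2(D-1)\sum\psi(y_e).
\]
The $y_e$ sum to zero on the cycle, so there is nothing to prove unless one is negative. Let $s$ and $V$ be the sum and the sum of squares of the positive $y_e$. The negative ones have sum of squares at most $s^2$.

If at least two are negative, then $s^2\le(D-2)V$ and $\sum\psi(y_e)\ge V/2$, which proves the claim. If exactly one is negative, it equals $-s$, and superadditivity gives
\[
\sum\psi(y_e)\ge\sum_{y_e>0}\bigl(\psi(y_e)+\psi(-y_e)\bigr)\ge V .
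\]
In this case $\sum y_e^2\le DV\le2(D-1)V$, which again proves the claim.

Summing over cycles gives $H\ge q/(2D-2)$. Thus $\rho\le(D-1)^{m/2}$, and Proposition~\ref{prop} applies.

\paragraph{Part (iii).}
Let $r=m-\ell\ge\ell$. Take a path $0\to1\to\dots\to\ell$. For each of the $r$ other neurons $j$, add two \emph{fan edges} $\ell\to j\to0$. Add $r-1$ further edges $0\to\ell$. Finally, add $N$ pairs of edges $0\to i\to0$ at every hidden neuron $i$. Giving each edge at $0$ its own input or output realizes this graph as a feedforward network. It has $\nu=0$ and $D=\ell+2$.

Let $x^0$ equal $r/\ell$ on the path, $1/\ell$ on the fan edges, and $0$ elsewhere. Adding $\varepsilon>0$ to every coordinate gives a positive circulation, hence a point of the slice. By Fatou's lemma, $\sup\rho$ is at least the value of the formula for $\rho$ at $x^0$. The spanning tree formed by the path and the edges $j\to0$ shows that $\det L\ge\ell^{-r}$ there. Consider the region
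\[
0\le t_i-t_{i-1}\le1\quad(1\le i\le\ell),\qquad 0\le t_j\le t_\ell\quad(j>\ell).
\]
By Jensen's inequality its volume is at least $(\ell/2)^r$. On this region, every fan edge has $y_e\le0$, so that $\psi(y_e)\le|y_e|$. Hence $H\le r\psi(1)+rt_\ell/\ell\le(e-1)r$. For every $N$, it follows that
\[
\log\sup\rho\ge\frac r2\log\ell-(\log2+e-1)r-\frac m2\log2\pi\ge\frac r2\log\ell-3.4\,m .
\]

It remains to show that $\liminf_{N\to\infty}Z\ge1$. For each added pair $(e,e')$, the product $|b_eb_{e'}|$ is constant on orbits and is at most $x_e+x_{e'}$. Therefore $L\succeq\lambda I$, where
\[
\lambda=\min_i\sum_{\text{pairs at }i}|b_eb_{e'}| .
\]
By the law of large numbers, $\lambda\to\infty$ in $P^u$-probability. Since $|y_e|\le\sqrt2|t|\le\sqrt{2q/\lambda}$,
\[
\rho\le(2\pi)^{-m/2}\int_{\R^m}\exp\Bigl(-\frac{|z|^2}{2+\sqrt{2/\lambda}\,|z|}\Bigr)dz .
\]
The right side tends to $1$ as $\lambda\to\infty$. Thus $Z=\E_{P^u}[1/\rho]\ge1-o(1)$, and a large $N$ completes the proof. \qed

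\subsection{Theorem~\ref{thm:gain}}

\paragraph{The gain formula.}
By Lemma~\ref{lem:cut},
\[
\sqrt{t^{\mathsf T}(L+I)t}\le\sqrt q+\sqrt m\,\|t\|_\infty\le c\,(m+H),\qquad c=(2+\sqrt2)\sqrt m\,(1+\Lambda).
\]
Substituting $z=(L+I)^{1/2}t$ and using~\eqref{eq:radial} gives $\rho\le e^{-\Lambda}(ec\sqrt m)^m$. Since $Z\le2^{m/2}$ and $\sqrt2(2+\sqrt2)e<14$,
\begin{equation}\label{eq:up}
\log(Z\rho)\le-\Lambda+m\log\bigl(14m(1+\Lambda)\bigr).
\end{equation}

For the reverse bound, let $\gamma=\mathcal N(0,(L+I)^{-1})$. Under $\gamma$, the variance $V_e$ of $y_e$ is at most $|a_e|^2\le2$, so $\E_\gamma\psi(y_e)=e^{V_e/2}-1\le V_e$. Hence $\E_\gamma H\le\tr\bigl(L(L+I)^{-1}\bigr)\le m$. By Jensen's inequality, $\log\int e^{-H}dt$ is at least the differential entropy of $\gamma$ minus $\E_\gamma H$. This gives
\begin{equation}\label{eq:low}
\log\rho\ge-\Lambda-m/2 .
\end{equation}
Also $Z=\E_{P^u}[1/\rho]\ge(9m)^{-m/2}$, so $\log(Z\rho)\ge-\Lambda-m\log(5m)$.

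Since $\Delta(Q)\ge-\KL(Q\Vert P^u)>-\infty$, inequality~\eqref{eq:up} forces $\E_Q\Lambda<\infty$. Integrating both bounds against $Q$ and using concavity of the logarithm proves~\eqref{eq:gain}.

\paragraph{The critical case.}
Suppose that $\chi(b^*)=0$ and $\det G_\chi(b^*)=0$. For $0<\varepsilon<1$, the weights with $b_e^2=(1-\varepsilon)(b_e^*)^2+\varepsilon$ lie in $S_\chi$. Along them $\Lambda\to\infty$ as $\varepsilon\to0$. By~\eqref{eq:up}, $\inf\rho=0$.

\paragraph{The regular case.}
Loops do not enter $L$ or $H$, so we discard them. We first show that, on the slice, every cut of the underlying undirected graph has $x$-weight at least $\frac12$. The vector $2x$ belongs to the polyhedron $\{z\ge0:\sum_ez_ea_e=\nu\}$, whose vertices are integral by total unimodularity. The weight of a given cut attains its minimum over this polyhedron at a vertex. That minimum is nonzero, since otherwise $b_e=\sqrt{z_e}$ would be a critical point with $\chi=0$. So it is at least $1$.

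Let $\tau$ maximize
\[
\Phi(\tau)=\sum_e\tau_e\log(x_e/\tau_e)
\]
over the convex hull of the indicators of spanning trees. Write $\tau=\sum_T\pi_T\mathbf 1_T$ as a convex combination. Every edge lies in some spanning tree, and each summand of $\Phi$ has infinite slope at $0$. Hence all $\tau_e>0$. Put $\kappa_e=x_e/\tau_e$. By first-order optimality, every $T$ with $\pi_T>0$ is a maximum spanning tree for the weights $\log\kappa_e$.

Let $F$ be the set of edges on which $\kappa_e$ is smallest, and suppose that deleting $F$ leaves $r$ components. Every maximum spanning tree has exactly $r-1$ edges in $F$. Thus $\sum_F\tau_e=r-1$, and in particular $r\ge2$. The cut bound, applied to each component, gives $\sum_Fx_e\ge r/4$. Therefore $\kappa_e\ge\frac14$ for every edge.

We now bound $\rho$ from above. We have $H=\sum_T\pi_T\sum_{e\in T}\kappa_e\psi(y_e)$, and each map $t\mapsto(y_e)_{e\in T}$ has determinant $\pm1$. Stirling's inequality gives
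\[
\int_\R e^{-\kappa\psi(y)}dy=e^\kappa\kappa^{-\kappa}\Gamma(\kappa)\le\sqrt{2\pi/\kappa}\;e^{1/(12\kappa)} .
\]
By H\"older's inequality and $\sum_e\tau_e=m$,
\[
\int e^{-H}dt\le(2\pi)^{m/2}e^{-\Phi(\tau)/2+m/3}.
\]
By the matrix-tree theorem, $\det L=\sum_T\prod_{e\in T}x_e$. Draw a tree with probability proportional to its term in this sum, and let $\tau'$ be its edge marginals. Then $\log\det L$ equals the entropy of this tree plus $\sum_e\tau_e'\log x_e$. Subadditivity of entropy and $-(1-s)\log(1-s)\le s$ yield
\[
\log\det L\le\Phi(\tau')+m\le\Phi(\tau)+m .
\]
Hence $\log\rho\le\frac56m$, and consequently $\log Z\ge-\frac56m$.

Finally we bound $\Lambda$. Let $L_T=\sum_{e\in T}a_ea_e^{\mathsf T}$, so that $\det L_T=1$ and $\tr L_T\le2m$. We have $L\succeq\frac14\sum_T\pi_TL_T$. The function
\[
A\mapsto\log\det(I+A^{-1})=\int_0^1\tr(A+sI)^{-1}ds
\]
is convex and decreasing on positive definite matrices. With the arithmetic--geometric mean inequality, this gives
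\[
2\Lambda\le\max_T\log\det(I+4L_T^{-1})=\max_T\log\det(L_T+4I)\le m\log6 .
\]
Combining these bounds with~\eqref{eq:low},
\[
-\Bigl(\frac56+\frac{1+\log6}2\Bigr)m\le\log(Z\rho)\le\Bigl(\frac56+\frac{\log2}2\Bigr)m .
\]
Both constants are smaller than $\frac94$. \qed

\subsection{Theorem~\ref{thm:qk}}

\paragraph{The density ratio.}
For $b=(W_Q,W_K)\in S_\chi$ and symmetric $X$, put $g=e^{X/2}$ and consider $(b,X)\mapsto(W_Qg,W_Kg^{-1})$. This is a bijection onto the full-rank pairs $(A,B)$, because $A^{\mathsf T}A=C\,B^{\mathsf T}B\,C$ has a unique positive definite solution $C=g^2$.

The action of $g$ preserves volume, so we may compute the Jacobian after applying $g^{-1}$. A variation $\dot X$ then gives the vector $(W_Q\eta,-W_K\eta^{\mathsf T})$, where $\eta=\dot gg^{-1}$. The antisymmetric part of $\eta$ contributes a vector tangent to the slice. The symmetric part $\xi=\frac12g^{-1}\dot Cg^{-1}$ contributes the normal vector $\nabla\langle\chi,\xi\rangle$, of squared length $2\tr(\Sigma\xi^2)$. In an eigenbasis of $X$, with eigenvalues $s_i$,
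\[
\xi_{ij}=\frac12\,\frac{\sinh((s_i-s_j)/2)}{(s_i-s_j)/2}\,\dot X_{ij}.
\]
Thus the Jacobian is $2^{-k/2}\sqrt{\det L}\,j(X)$, where $L=\frac12G_\chi$ is the quadratic form $\xi\mapsto\tr(\Sigma\xi^2)$ and
\[
j(X)=\prod_{i<j}\frac{\sinh((s_i-s_j)/2)}{(s_i-s_j)/2}.
\]

Put $Y=2\sinh(X/2)$. The squared norm of $(W_Qg,W_Kg^{-1})$ is $|b|^2+\tr(\Sigma Y^2)$. The Jacobian of $X\mapsto Y$ is the product over $i\le j$ of the divided differences
\[
\frac{2\sinh(s_i/2)-2\sinh(s_j/2)}{s_i-s_j}=\cosh\frac{s_i+s_j}4\cdot\frac{\sinh((s_i-s_j)/4)}{(s_i-s_j)/4}.
\]
Integrating out $X$ therefore gives $P^u=\rho M$, with
\[
\rho=\E J(Y),\qquad Y\sim\mathcal N(0,L^{-1}),\qquad
J=\prod_{i\le j}\frac{\cosh((s_i-s_j)/4)}{\cosh((s_i+s_j)/4)}=\prod_{i\le j}\frac{1-\alpha_i\alpha_j}{1+\alpha_i\alpha_j},
\]
where $\alpha_i=\tanh(s_i/4)$. Expanding the logarithm,
\begin{equation}\label{eq:J}
-\log J=\sum_{n\text{ odd}}\frac{F_n^2}n+\frac12\sum_i\log\cosh\frac{s_i}2,\qquad F_n=\sum_i\alpha_i^n .
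\end{equation}
All terms are nonnegative, so $\rho\le1$. Moreover, $J(0)=1$ and $J(Y)\to0$ as $\|Y\|\to\infty$. Taking $\Sigma=\sigma I$ with $\sigma\to\infty$ or $\sigma\to0$ shows that $\sup\rho=1$ and $\inf\rho=0$. As in Proposition~\ref{prop}, $\Reg=\log Z$ and $\inf_Q\Delta(Q)=-\infty$. Lemma~\ref{lem:mass} gives $Z\le2^{k/2}$.

\paragraph{The lower bound on $\rho$.}
Each $F_n$ is an odd function of $Y$, so it has mean zero. The derivative of $\alpha_i$ with respect to the corresponding eigenvalue of $Y$ is at most $(1-\alpha_i^2)/4$. Since $L\succeq\sigma_{\min}I$, the Gaussian Poincar\'e inequality gives
\[
\sum_{n\text{ odd}}\frac{\E F_n^2}n\le\frac1{16\sigma_{\min}}\,\E\sum_i(1-\alpha_i^2)^2\sum_{n\ge1}n\alpha_i^{2n-2}=\frac h{16\sigma_{\min}}\le\frac h{16}\tr\Sigma^{-1}.
\]
The last term of~\eqref{eq:J} is at most $\frac1{16}\tr X^2\le\frac1{16}\tr Y^2$, and
\[
\E\tr Y^2=\sum_i\frac1{\sigma_i}+\sum_{i\ne j}\frac1{\sigma_i+\sigma_j}\le\frac{h+1}2\tr\Sigma^{-1}.
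\]
By Jensen's inequality, $-\log\rho\le\E[-\log J]\le\frac{3h+1}{32}\tr\Sigma^{-1}$.

\paragraph{The normalizing constant.}
The map $W\mapsto W^{\mathsf T}W$ sends Lebesgue measure on $\R^{d\times h}$ to a multiple of $(\det\Sigma)^{(d-h-1)/2}d\Sigma$. By the coarea formula, $dS=\sqrt{\det G_\chi}\,\delta(\chi)\,db$. Hence, under the normalized slice measure, $\Sigma$ has density
\[
f(\Sigma)\propto(\det\Sigma)^{\beta}\,e^{-\tr\Sigma}\prod_{i<j}(\sigma_i+\sigma_j)^{1/2},\qquad\beta=d-h-\tfrac12,
\]
on the positive definite cone. Let $d>h$. For $\varepsilon>0$,
\[
1\ge\int_{\Sigma\succ0}f(\Sigma+\varepsilon I)\,d\Sigma\ge e^{-h\varepsilon}\,\E_{\PIB}\prod_i(1+\varepsilon/\sigma_i)^\beta .
\]
Jensen's inequality gives $\beta\,\E_{\PIB}\sum_i\log(1+\varepsilon/\sigma_i)\le h\varepsilon$. Dividing by $\varepsilon$ and applying Fatou's lemma as $\varepsilon\to0$, we obtain $\E_{\PIB}\tr\Sigma^{-1}\le h/\beta$. Finally,
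\[
\log Z=-\log\E_{\PIB}\rho\le\E_{\PIB}[-\log\rho]\le\frac{h(3h+1)}{32\beta}=\frac{h(3h+1)}{16(2d-2h-1)} .
\]
This completes the proof. \qed

\end{document}
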